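# Convexification and the maximum principle for time-independent two-phase controls in the plane

Claude

*Autonomous unpublished manuscript*

We consider the optimal layout of two isotropic conductors in a plane domain when one layout must serve all times of a parabolic equation, or all loads of an elliptic one. The cost may depend on the gradient through its squared length and through linear terms. For such problems the usual convexification can change the price, and the integral maximum principle can fail. We show that, after a fractional linear change of the coefficient, the problem has an exact relaxation with an explicit convex set of controls, generated by ellipses. For linear equations this gives a maximum principle. For an ordinary layout it is equivalent to first order optimality against all uniformly dilute perturbations. For constant conductivities we compute the relaxed gradient tracking functional in closed form. Finally, we find the exact price in an example of Raitums, and we show that ellipsoids do not play the same role in any dimension $n\ge3$.

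## 1. Introduction

Raitums (1994) showed that the integral maximum principle and the exactness of convexification are closely tied. He also showed that both can be lost when the control enters the principal part. In his Example 3.1 two conductors are laid out in the plane for two loads. In his Example 3.3 they are laid out for the heat equation, independently of time. In both, the cost is the mean square distance of the gradient from a target. These examples leave two questions: what is the correct extension of such a problem, and which necessary condition replaces the maximum principle?

For constant conductivities and weakly continuous or energy costs the extension is given by homogenization, see Allaire (2002). For the heat equation see Münch, Pedregal and Periago (2008) and Allaire, Münch and Periago (2010). Gradient tracking was studied by Tartar (1994), and for one load it was relaxed explicitly by Grabovsky (2001), Pedregal (2001) and Lipton and Velo (2002). There are also general relaxations in terms of derivatives of effective matrices or of cell problems, see Lipton (2002) and Casado-Díaz (2022). We know of no explicit one for several loads or for time-independent controls. Variations on small ellipses were used for one elliptic equation by Lurie (1993), see also Wachsmuth (2024).

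We answer both questions for two isotropic materials in the plane and costs whose quadratic part in the gradient is isotropic. In Section 2 we prove that convexification becomes exact if it is applied to the polarizabilities of ellipses, under one matrix constraint. The conductivities may depend on time and position and, in the parabolic case, on the state. In Section 3 we derive the maximum principle for linear equations and prove that no other uniformly dilute variation can strengthen it. In Section 4 we reduce the relaxation for constant conductivities to a few algebraic inequalities, and for gradient tracking to a formula.

The main earlier tool is the theorem of Milton (1986) on planar conductivity functions. We include a version of his proof in the variables that we need. The inequalities of Section 4 are a confluent counterpart of the coupled bounds of Cherkaev and Gibiansky (1992).

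Section 5 contains two examples. The first solves Raitums' Example 3.1: its price is $9\pi/62$, attained by a layout which violates the integral maximum principle. The second shows that for $n\ge3$ the test by ellipsoids misses some first order improvements. We do not obtain the relaxation for general layouts in dimension $n\ge3$.

## 2. The problem and its convexification

Let $\Omega\subset R^n$ be a bounded Lipschitz domain, let $Q=(0,T)\times\Omega$ and let $\varepsilon\in\{0,1\}$. Unless stated otherwise, $n=2$. The set $\mathcal S$ of admissible controls consists of all measurable $\sigma:\Omega\to\{0,1\}$. The state $u\in L_2(0,T;H^1_0(\Omega))$ solves

$$\varepsilon u_t-\operatorname{div}\big(((1-\sigma)\alpha+\sigma\beta)\nabla u\big)=f,\qquad \varepsilon u|_{t=0}=0. \tag{1}$$

The problem $P$ is

$$J(\sigma)=\int_Q\big[q_\sigma|\nabla u|^2+b_\sigma\cdot\nabla u+g_\sigma(t,x,u)\big]\,dt\,dx\to\min,\qquad\sigma\in\mathcal S. \tag{2}$$

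Its price is $\inf J$. For $\varepsilon=0$ the variable $t$ labels the loads. An elliptic problem with $m$ loads corresponds to $T=m$ and data which are constant in $t$ on unit intervals.

We make the following assumptions.

1°. $\alpha,\beta\in L_\infty(Q)$, with $\alpha\ge c$ and $\beta\ge\alpha+c$ for some $c>0$, and $f\in L_2(0,T;H^{-1}(\Omega))$.

2°. $q_0,q_1\in L_\infty(Q)$, of any sign, and $b_0,b_1\in L_2(Q;R^n)$.

3°. $g_0,g_1$ are Carathéodory functions, differentiable in $u$. The derivatives $\partial_ug_j$ are uniformly Lipschitz in $u$, and $g_j(\cdot,0)\in L_1(Q)$, $\partial_ug_j(\cdot,0)\in L_2(Q)$.

Let $\mathcal Z$ be the set of symmetric nonnegative $n\times n$ matrices of trace one. These are the depolarization matrices of ellipsoids, including degenerate ones. By $I$ we denote the identity matrix and by $R$ the rotation of the plane through a right angle.

**Definition 2.1** *The set $\mathcal K$ consists of the functions*

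$$K(\lambda)=\int_{\mathcal Z}\lambda\big((1-\lambda)I+2\lambda Z\big)^{-1}d\pi(Z),\qquad -1<\lambda<1, \tag{3}$$

*where $\pi$ is a nonnegative measure, carried by the invertible matrices, such that*

$$\int_{\mathcal Z}Z^{-1}d\pi(Z)\le2I. \tag{4}$$

*For $K\in\mathcal K$ and any positive numbers $\alpha,\beta$ we put $\theta_K=\pi(\mathcal Z)$ and*

$$A_K(\alpha,\beta)=\alpha\,(I+K(\lambda))(I-K(\lambda))^{-1},\qquad\lambda=\frac{\beta-\alpha}{\beta+\alpha}. \tag{5}$$

We have $K'(0)=\theta_KI$, and $\theta_K\le1$ because $\operatorname{tr}Z^{-1}\ge4$. A nonzero function (3) is strictly increasing, and (4) is equivalent to $K(\lambda)\le I$ on $(0,1)$. Hence $\mathcal K$ is convex, and it is compact for locally uniform convergence. Since $RZR^T=I-Z$,

$$K(-\lambda)=-RK(\lambda)R^T. \tag{6}$$

In particular $-I<K(\lambda)<I$. The pure materials correspond to $\pi=0$ and $\pi=\delta_{I/2}$.

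Given a number $\theta$ and a matrix function $A(\alpha,\beta)$, we put

$$\begin{aligned}F(u,\xi)={}&(q_0\partial_\alpha A+q_1\partial_\beta A)\xi\cdot\xi+b_0\cdot\xi+(b_1-b_0)\cdot\frac{(A-\alpha I)\xi}{\beta-\alpha}\\&+(1-\theta)g_0(u)+\theta g_1(u).\end{aligned} \tag{7}$$

All data are evaluated at $(t,x)$. We write $F_K$ if $A=A_K$ and $\theta=\theta_K$.

**Definition 2.2** *A relaxed control is a measurable map $K:\Omega\to\mathcal K$. The problem $\bar P$ is to minimize*

$$\bar J(K)=\int_QF_K(u,\nabla u)\,dt\,dx$$

*over all relaxed controls, where $u\in L_2(0,T;H^1_0(\Omega))$ solves, with $A=A_K$,*

$$\varepsilon u_t-\operatorname{div}(A\nabla u)=f,\qquad\varepsilon u|_{t=0}=0. \tag{8}$$

We use the following facts on $H$-convergence of symmetric, uniformly bounded and uniformly elliptic matrices, see Allaire (2002), Chapter 1.

- It is compact, metrizable, local and order preserving, and it is implied by convergence almost everywhere.
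- If $A_k$ $H$-converges to $A$ and $v_k\rightharpoonup v$ in $H^1$, then $\liminf\int\varphi A_k\nabla v_k\cdot\nabla v_k\ge\int\varphi A\nabla v\cdot\nabla v$ for test functions $\varphi\ge0$.
- If in addition $\{\operatorname{div}A_k\nabla v_k\}$ is precompact in $H^{-1}$, then these integrals converge to $\int\varphi A\nabla v\cdot\nabla v$, and $A_k\nabla v_k\rightharpoonup A\nabla v$.

The *law* of a periodic layout $\sigma$ is the homogenized matrix $a(z)$ of $1+(z-1)\sigma$, as a function of $z>0$. We say that a sequence $\sigma_k$ *generates* $a(x,z)$ if $1+(z-1)\sigma_k$ $H$-converges to $a(\cdot,z)$ for every $z>0$.

Every sequence has a generating subsequence, by a diagonal argument over rational $z$ and order preservation. For almost every $x$ the function $a(x,\cdot)$ is a limit of periodic laws. This is the local representation theorem (Allaire, 2002; Raitums, 2001), with the blow-up made at a common Lebesgue point for all rational $z$.

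A matrix function will be called a Nevanlinna function if it is holomorphic with nonnegative imaginary part in the upper half-plane. If its determinant is not identically zero, it is invertible there, and minus its inverse is again a Nevanlinna function.

**Lemma 2.1** (after Milton, 1986) *For a function $a$ on $(0,\infty)$ with real symmetric $2\times2$ values, the following are equivalent:*

(i) *$a$ is a pointwise limit of periodic laws;*

(ii) *$a>0$, $a(1)=I$, $a(1/z)=a(z)/\det a(z)$, and $a$ extends to a Nevanlinna function holomorphic outside $(-\infty,0]$;*

(iii) *$a(z)=A_K(1,z)$ for some $K\in\mathcal K$.*

PROOF. Assume (ii) and put $K=I-2(a+I)^{-1}$, $\lambda=(z-1)/(z+1)$. Then $K$ is a Nevanlinna function of $\lambda$, holomorphic on $(-1,1)$, with $K(0)=0$ and $K<I$. Therefore

$$K(\lambda)=\int_{[-1,1]}\frac{\lambda}{1-\tau\lambda}\,d\mu(\tau)$$

for a unique measure $\mu$ with nonnegative matrix values. The identity for $a(1/z)$ is (6). So $\mu$ is invariant under $\tau\mapsto-\tau$ combined with conjugation by $R$.

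Decomposing the density of $\mu$ into matrices of rank one, we write $\mu$ as an integral of the measures $\delta_\tau\,e\otimes e+\delta_{-\tau}\,Re\otimes Re$ with $|e|=1$. Each of them gives the integrand of (3) with

$$2Z=(1-\tau)\,e\otimes e+(1+\tau)\,Re\otimes Re.$$

This proves (iii). Reversing the substitution gives (iii)$\Rightarrow$(ii). Periodic laws satisfy (ii), by the classical analytic and duality properties (Milton, 2002, Chapters 3 and 18). As $\mathcal K$ is compact, (i) implies (iii).

It remains to derive (i). Replace each $Z$ by $(1-h)Z+hI/2$ and multiply $\pi$ by $(1-h)^2$. Then (4) is strict, and $\pi$ can be approximated by finitely supported measures satisfying (4). So it suffices to treat rational $a$.

We use induction on the McMillan degree, which here is the sum of the ranks of the residues at all poles, including infinity. It is unchanged by inversion, by addition of constants and by fractional linear changes of variable. In degree zero, $a=I$ is the law of a pure material.

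In positive degree $0<K(1)\le I$. Put

$$p=2/\operatorname{tr}K(1)^{-1}\in(0,1],\qquad S=pK(1)^{-1}-I.$$

The matrix $S$ has trace zero and $S\ge-(1-p)I$. Hence $S=(1-p)(2Z-I)$ for some $Z\in\mathcal Z$. Define $K_1$ by

$$pK^{-1}=K_1^{-1}+S. \tag{9}$$

Then $K_1$ is a Nevanlinna function of the same degree. It vanishes at zero and satisfies (6), because $RSR^T=-S$. Moreover $0<K_1<I$ on $(0,1)$ and $K_1(1)=I$. So $a_1=(I+K_1)(I-K_1)^{-1}$ satisfies (ii), has a pole of rank two at infinity and vanishes at zero. Consequently $za_1(1/z)$ has degree smaller by two.

The operation $a_1\mapsto za_1(1/z)$ is the exchange of the two materials. It preserves (i). It also preserves (ii), as is seen from the representation $a_1(z)=C_0+C_1z+\int z(z+s)^{-1}d\nu(s)$ with $C_0,C_1,\nu\ge0$. Thus $a_1$ satisfies (i) by induction. Finally, (9) reads

$$p(a-I)^{-1}=(a_1-I)^{-1}+(1-p)Z.$$

This is the formula for a laminate of rank at most two, with core $a_1$ in proportion $p$ and matrix of conductivity one (Allaire, 2002, Section 2.2). Its geometry does not depend on $z$, so $a$ satisfies (i). ■

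**Lemma 2.2** *Let $n\ge2$ and let 1°–3° hold. Suppose that $\sigma_k$ generates $a(x,z)$ and $\sigma_k\rightharpoonup\theta$. Put $A=\alpha\,a(x,\beta/\alpha)$. Then the states $u_k$ converge weakly to the solution $u$ of (8), the functions $|\nabla u_k|^2$ are equi-integrable, and*

$$J(\sigma_k)\to\int_QF(u,\nabla u)\,dt\,dx.$$

PROOF. For smooth $f$, the Meyers estimate (Gröger, 1989, 1992) bounds $\nabla u_k$ in some $L_p(Q)$ with $p>2$. The exponent and the bound depend on the coefficient only through its upper and lower bounds. The energy estimate then gives equi-integrability for every $f$.

It follows that the states change little in $L_2(0,T;H^1_0)$, uniformly in $k$, when $f$ is changed little in norm and $\alpha,\beta$ are changed little in measure within their bounds. The same is true for (8) and for $\int F$, since $a(x,\cdot)$ is holomorphic with bounds independent of $x$. So we may assume that $\alpha,\beta$ are smooth and $f\in C_c^\infty(Q)$.

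For each $t$, locality and order preservation show that $a_k=(1-\sigma_k)\alpha+\sigma_k\beta$ $H$-converges to $A$. Differentiating (1) in $t$ shows that $\partial_tu_k$ is bounded in $C([0,T];L_2)$. Hence $\operatorname{div}(a_k\nabla u_k)$ is bounded in $L_2(\Omega)$, uniformly in $t$. Along a subsequence, $u_k(t)\rightharpoonup u(t)$ in $H^1_0$ for all $t$.

For each $t$ the fluxes and the energy densities therefore converge to $A\nabla u$ and $A\nabla u\cdot\nabla u$. Thus $u$ solves (8), the whole sequence converges, and

$$\sigma_k\nabla u_k\rightharpoonup(A-\alpha I)\nabla u/(\beta-\alpha).$$

Now apply the lower semicontinuity of the energy with $\beta+s$ in place of $\beta$, and subtract the convergent energies. For $\varphi\ge0$ and small $s$ of either sign,

$$\liminf_k\ s\int_\Omega\varphi\,\sigma_k|\nabla u_k|^2dx\ge\int_\Omega\varphi\,[A(\alpha,\beta+s)-A(\alpha,\beta)]\nabla u\cdot\nabla u\,dx.$$

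Letting $s\to\pm0$, we find that $\sigma_k|\nabla u_k|^2\to\partial_\beta A\nabla u\cdot\nabla u$ in distributions. In the same way $(1-\sigma_k)|\nabla u_k|^2\to\partial_\alpha A\nabla u\cdot\nabla u$. By equi-integrability both limits hold weakly in $L_1(Q)$. Since $u_k\to u$ in $L_2(Q)$, we can pass to the limit in every term of (2). ■

**Theorem 2.1** *Let $n=2$ and let 1°–3° hold. Every sequence in $\mathcal S$ has a subsequence for which*

$$\sigma_k\rightharpoonup\theta_K,\qquad u(\sigma_k)\rightharpoonup u(K),\qquad J(\sigma_k)\to\bar J(K) \tag{10}$$

*with some relaxed control $K$. Conversely, for every relaxed control $K$ there is a sequence satisfying (10). In particular, $\bar P$ has a solution, and its price equals the price of $P$.*

PROOF. Take a generating subsequence with $\sigma_k\rightharpoonup\theta$. By Lemma 2.1, $a(x,z)=A_{K(x)}(1,z)$ with $K(x)\in\mathcal K$. The map $K$ is measurable, since the values at rational $z$ embed the compact set $\mathcal K$ in a countable product. The matrix $a(x,z)$ lies between the harmonic and the arithmetic mean, so $\partial_za(x,1)=\theta I$ and $\theta=\theta_K$. Lemma 2.2 gives (10).

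Conversely, a field equal to a periodic law on each cube of a grid is generated by periodic oscillations in these cubes. By Lemma 2.1 every relaxed control is a limit almost everywhere of such fields. Simultaneous $H$-convergence for all rational $z$ is metrizable. So a diagonal sequence generates the given control, and Lemma 2.2 applies again. ■

**Corollary 2.1** *Let $n=2$ and $\varepsilon=1$. Theorem 2.1 remains true if $\alpha,\beta$ also depend on $u$, are uniformly Lipschitz in $u$ and satisfy the bounds in 1° uniformly.*

PROOF. Equations (1) and (8) are uniquely solvable, because their coefficients are uniformly elliptic, bounded and Lipschitz in $u$ (Artola, 1986). Let $\sigma_k$ generate the field given by $K$. Along a subsequence $u_k\to u$ in $L_2(Q)$.

Let $\tilde u_k$ solve the linear equation with conductivities $\alpha(t,x,u)$ and $\beta(t,x,u)$. The two coefficients differ by a bounded function tending to zero in measure, and $|\nabla\tilde u_k|^2$ is equi-integrable. The energy estimate gives $\nabla(u_k-\tilde u_k)\to0$ in $L_2(Q)$. It remains to apply Lemma 2.2 to $\tilde u_k$. ■

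REMARK 2.1 Let $n=3$ and let the controls be independent of $x_3$. The generated field is then block diagonal, with the planar field in the first block and $1+(z-1)\theta$ in the second. So Theorem 2.1 holds with $K$ independent of $x_3$ and with $A=\operatorname{diag}(A_K,\,(1-\theta_K)\alpha+\theta_K\beta)$.

## 3. The maximum principle

From now on $\alpha$ and $\beta$ do not depend on $u$. Let $K$ be a relaxed control with state $u$. The adjoint state $p\in L_2(0,T;H^1_0(\Omega))$ solves

$$-\varepsilon p_t-\operatorname{div}(A_K\nabla p)=\partial_uF_K-\operatorname{div}\partial_\xi F_K,\qquad\varepsilon p|_{t=T}=0.$$

For $\tilde K\in\mathcal K$ we put

$$H(x,\tilde K)=\int_0^T\big[F_{\tilde K}(u,\nabla u)-A_{\tilde K}\nabla u\cdot\nabla p\big]dt.$$

**Lemma 3.1** *Let $\tilde K$ be a second relaxed control. Suppose that $\theta$, $A$, $\partial_\alpha A$, $\partial_\beta A$ for the two controls differ by at most $r$ almost everywhere in $Q$. Then*

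$$\bar J(\tilde K)-\bar J(K)=\int_\Omega\big[H(x,\tilde K(x))-H(x,K(x))\big]dx+O(r^2). \tag{11}$$

PROOF. The difference $v=\tilde u-u$ of the states satisfies

$$\varepsilon v_t-\operatorname{div}(A_K\nabla v)=\operatorname{div}\big((A_{\tilde K}-A_K)\nabla\tilde u\big),$$

so $\|\nabla v\|_{L_2}=O(r)$. By 2° and 3°, the left side of (11) equals

$$\int_Q(F_{\tilde K}-F_K)(u,\nabla u)+\int_Q(\partial_uF_K\,v+\partial_\xi F_K\cdot\nabla v)+O(r^2).$$

By the adjoint equation the second integral is $-\int_Q(A_{\tilde K}-A_K)\nabla\tilde u\cdot\nabla p$. Replacing $\tilde u$ by $u$ changes it by $O(r^2)$. ■

**Theorem 3.1** *Let $n=2$, let 1°–3° hold and let $K$ solve $\bar P$. Then for almost every $x$*

$$\frac{d}{ds}\Big|_{s=+0}H\big(x,K(x)+s(\tilde K-K(x))\big)\ge0\qquad\forall\tilde K\in\mathcal K. \tag{12}$$

PROOF. Since $\mathcal K$ is convex, $K+s1_B(\tilde K-K)$ is a relaxed control for every measurable set $B$ and $0\le s\le1$. Lemma 3.1 applies with $r=O(s)$ and gives (12) integrated over $B$. The derivative is continuous in $\tilde K$, so a countable dense set of $\tilde K$ suffices. ■

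For an ordinary control the condition can be written out. Let $\sigma\in\mathcal S$ have state $u$ and adjoint state $p$. At a point $x$, denote by $a,q,b,g$ the data of the material present there and by $a',q',b',g'$ those of the other material. Put $d=a'-a$ and $L=a(aI+dZ)^{-1}$. In any dimension we define

$$\begin{aligned}h(x,Z)=\int_0^T\Big[&\,q\,\frac{d^2}{a^2}\,ZL\nabla u\cdot L\nabla u+(q'-q)|L\nabla u|^2\\&+(b'-b-d\,\nabla p)\cdot L\nabla u+g'(u)-g(u)\Big]dt.\end{aligned} \tag{13}$$

**Theorem 3.2** *Let $n=2$, let 1°–3° hold and let $\sigma\in\mathcal S$. The following are equivalent:*

(i) *$h(x,Z)\ge0$ for almost every $x$ and all $Z\in\mathcal Z$;*

(ii) *there is a constant $C$ such that $\bar J(K)\ge J(\sigma)-C\|\theta_K-\sigma\|^2_{L_\infty}$ for all relaxed controls $K$.*

*Both hold if $\sigma$ is a local minimum of $J$ in the metric of $L_1(\Omega)$.*

PROOF. Let $K$ be a relaxed control and $\rho=|\theta_K-\sigma|$. At points where $\sigma=1$ we exchange the materials, which preserves the class in Lemma 2.1. Then everywhere $A_K(\alpha,\beta)=A_{\hat K}(a,a')$, where $\hat K\in\mathcal K$ is given by a measure $\pi_x$ of mass $\rho(x)$. From (3) and (5),

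$$A_K=aI+\int_{\mathcal Z}(a'-a)L\,d\pi_x(Z)+O(\rho^2).$$

The remainder has the same uniform bound after differentiation in $a$ or $a'$. We have

$$\partial_{a'}[(a'-a)L]=L^2,\qquad(\partial_a+\partial_{a'})[(a'-a)L]=\frac{d^2}{a^2}ZL^2.$$

Expression (7) is symmetric in the two materials. Substituting in it and using Lemma 3.1, we obtain

$$\bar J(K)-J(\sigma)=\int_\Omega\int_{\mathcal Z}h(x,Z)\,d\pi_x(Z)\,dx+O(\|\rho\|_{L_\infty}^2). \tag{14}$$

The inner integral depends only on $K(x)$, so no selection of $\pi_x$ is needed. Thus (i) implies (ii).

Conversely, take $\pi_x=s1_B(x)\delta_Z$ with $Z$ invertible. Condition (4) holds for small $s>0$, and (ii) with (14) gives $\int_Bh(x,Z)dx\ge0$. Continuity in $Z$ gives (i).

For a sequence satisfying (10) we have $\|\sigma_k-\sigma\|_{L_1}\to\|\rho\|_{L_1}$. So if $\sigma$ is a local minimum, the controls just used satisfy $\bar J(K)\ge J(\sigma)$ for small $s$. This again gives (i). ■

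REMARK 3.1 The integral maximum principle is the inequality $h(x,0)\ge0$, but $0\notin\mathcal Z$. If the vectors $\nabla u(t,x)$, $0<t<T$, are all orthogonal to a unit vector $e$, then $h(x,e\otimes e)=h(x,0)$. This always happens for one load. For two loads, or for a gradient which turns in time, such a vector need not exist.

## 4. The case of constant conductivities

In this section $\alpha<\beta$ are constants. Then $\bar P$ involves $K$ only through $\theta_K$ and the three matrices $A_K$, $\partial_\alpha A_K$, $\partial_\beta A_K$. We put

$$\delta=\beta-\alpha,\quad\bar a=(1-\theta)\alpha+\theta\beta,\quad\tilde a=\theta\alpha+(1-\theta)\beta,\quad\gamma=\theta(1-\theta)\delta^2.$$

**Theorem 4.1** *Let $n=2$ and $0<\theta<1$. The triples which arise from $K\in\mathcal K$ with $\theta_K=\theta$ are exactly*

$$\begin{aligned}A&=\bar aI-\gamma W,\\ \partial_\alpha A&=(1-\theta)(I+\theta\delta W)^2+\gamma V_0,\\ \partial_\beta A&=\theta(I-(1-\theta)\delta W)^2+\gamma V_1,\end{aligned} \tag{15}$$

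*where $W,V_0,V_1$ are symmetric matrices such that*

$$\alpha V_0+\beta V_1=W-\tilde aW^2,\qquad V_j\ge0,\qquad\det V_j\ge\omega_j^2\quad(j=0,1), \tag{16}$$

*and the numbers $\omega_j$ are defined by*

$$\omega_0+\omega_1=\det W,\qquad\alpha^2\omega_0+\beta^2\omega_1=\det(I-\tilde aW). \tag{17}$$

PROOF. *Necessity.* The conditions are closed, so by Lemma 2.1 it is enough to consider a periodic layout $\sigma$. Let $a$ be its conductivity and let $E$ be the matrix whose columns are the cell gradients, with mean $\langle E\rangle=I$. Then

$$A=\langle aE\rangle,\qquad\partial_\alpha A=\langle(1-\sigma)E^TE\rangle,\qquad\partial_\beta A=\langle\sigma E^TE\rangle.$$

Define $W$ by the first line of (15). We can write

$$E-I=-(\sigma-\theta)\delta W+e,\qquad aE-A=(\sigma-\theta)\delta(I-\tilde aW)+ae,$$

where $e$ has mean zero in each material. Put

$$\gamma V_j=\langle1_{\{\sigma=j\}}e^Te\rangle,\qquad\gamma\omega_j=-\langle1_{\{\sigma=j\}}\det e\rangle.$$

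This gives (15). The columns of $E-I$ are periodic gradients, and those of $aE-A$ are rotated periodic gradients. Hence $(E-I)^T(aE-A)$, $\det(E-I)$ and $\det(aE-A)$ have mean zero. These are the three equalities in (16) and (17). The inequalities $\det V_j\ge\omega_j^2$ follow from the concavity of $\sqrt{\det}$ on nonnegative $2\times2$ matrices.

*Sufficiency.* By (16), $0\le W\le I/\tilde a$. If $\det W=0$, then $\det V_j=0$ and $\omega_j=0$. So $\tilde aW$ is a projection of rank one and $V_j=0$. This triple belongs to a simple laminate.

Let $W>0$ and put

$$Y=W^{-1}-\tilde aI,\qquad S_j=W^{-1}V_jW^{-1},\qquad w_j=\omega_j/\det W,\qquad D=\det Y.$$

The conditions become

$$\alpha S_0+\beta S_1=Y,\quad\det S_j\ge w_j^2,\quad w_0+w_1=1,\quad\alpha^2w_0+\beta^2w_1=D. \tag{18}$$

By concavity, $\sqrt D\ge\alpha|w_0|+\beta|w_1|$. This excludes $w_0>1$ and $w_1>1$. Hence $w_j\ge0$ and $\alpha^2\le D\le\beta^2$. Choose $G$ with $\det G=1$ such that

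$$Y=G^T\operatorname{diag}(y_1,y_2)G,\qquad S_j=G^T\operatorname{diag}(s_{j1},s_{j2})G.$$

With $r=\alpha/\beta$, we look for a function

$$m(z)=\int_{[0,\infty]}\frac{z(1+s)}{z+s}\,d\nu(s),\qquad\nu\ge0,$$

such that

$$m(r)=\frac{y_1}{\beta},\quad m'(r)=s_{01},\quad m(1/r)=\frac{\beta}{y_2},\quad m'(1/r)=\frac{\alpha^2s_{02}}{y_2^2}. \tag{19}$$

These conditions prescribe the integrals of all functions $(1+s)\Pi(s)(r+s)^{-2}(1/r+s)^{-2}$, where $\Pi$ is a polynomial of degree at most three. These functions are continuous on $[0,\infty]$, and one of them is strictly positive. So $\nu$ exists if the prescribed integral is nonnegative whenever $\Pi\ge0$ on $[0,\infty)$.

Such a polynomial is a sum of terms $\ell(s)^2$ and $s\,\ell(s)^2$ with $\ell$ affine, see Krein and Nudelman (1977). It therefore suffices that the matrices of divided differences of $m(z)$ and of $-m(z)/z$ at the nodes $r,1/r$ be nonnegative. By (18) and (19) they are

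$$\begin{pmatrix}s_{01}&\alpha w_0/y_2\\ \alpha w_0/y_2&\alpha^2s_{02}/y_2^2\end{pmatrix},\qquad\begin{pmatrix}\beta^2s_{11}/\alpha^2&\beta w_1/y_2\\ \beta w_1/y_2&\alpha^2s_{12}/y_2^2\end{pmatrix}.$$

Both are nonnegative, because $S_j\ge0$ and $\det S_j\ge w_j^2$. So $m$ exists.

Keep $m$ and $G$ fixed, regard $\alpha,\beta$ as variables, and put

$$Y(\alpha,\beta)=G^T\operatorname{diag}\big(\beta\,m(\alpha/\beta),\ \beta/m(\beta/\alpha)\big)G.$$

At the given point this function has value $Y$ and partial derivatives $S_0,S_1$. Further, $Y(1,z)$ is a Nevanlinna function, and

$$Y(\beta,\alpha)=\alpha\beta\,Y(\alpha,\beta)/\det Y(\alpha,\beta). \tag{20}$$

Define $A(\alpha,\beta)$ by

$$A\xi\cdot\xi=\min_v\big\{(1-\theta)\alpha|\xi-\theta v|^2+\theta\beta|\xi+(1-\theta)v|^2+\theta(1-\theta)Yv\cdot v\big\}. \tag{21}$$

This is the usual $Y$-transformation (Milton, 2002, Chapter 19). Explicitly,

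$$A=\bar aI-\gamma(\tilde aI+Y)^{-1}=(\alpha\beta I+\bar aY)(\tilde aI+Y)^{-1}.$$

As a Schur complement of a Nevanlinna function, $A(1,z)$ is a Nevanlinna function. It is positive for $z>0$, and at $z=1$ it has value $I$ and derivative $\theta I$. Exchanging $\alpha$ and $\beta$ exchanges $\bar a$ and $\tilde a$. The last formula, written in an eigenbasis of $Y$, then shows that $A$ also satisfies (20).

By Lemma 2.1, $A=A_K$ with $\theta_K=\theta$. At the given point the minimum in (21) is attained at $v=-\delta W\xi$. Differentiating (21) gives (15). ■

We apply this to the tracking functional

$$J(\sigma)=\int_Q\big[q|\nabla u-\psi|^2+g_\sigma(t,x,u)\big]dt\,dx,\qquad0\le q\in L_\infty(Q),\quad\psi\in L_2(Q;R^2). \tag{22}$$

Let $\mathcal W_\theta$ be the set of symmetric $W$ such that

$$0\le W\le I/\tilde a,\qquad\alpha^2\det W\le\det(I-\tilde aW)\le\beta^2\det W.$$

For $W\in\mathcal W_\theta$ and a symmetric $M\ge0$, let $\mu_1\ge\mu_2\ge0$ be the eigenvalues of $M(W-\tilde aW^2)$. If $\det W>0$, we put $D=\det(I-\tilde aW)/\det W$ and

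$$\Phi(\theta,W,M)=\operatorname{tr}(MW^2)+\frac{\mu_1+\mu_2}{\beta}+\frac{\beta^2-D}{\alpha\beta(\alpha+\beta)}\cdot\begin{cases}2\alpha\sqrt{\mu_1\mu_2/D},&\alpha^2\mu_1\le D\mu_2,\\ \alpha^2\mu_1/D+\mu_2,&\alpha^2\mu_1\ge D\mu_2.\end{cases}$$

If $\det W=0$, we put $\Phi=\operatorname{tr}(MW^2)$.

**Corollary 4.1** *Let $n=2$, let $\alpha,\beta$ be constant and let 1° and 3° hold. The price of the problem (1), (22) is the minimum of*

$$\int_Q\big[q|\nabla u-\psi|^2+(1-\theta)g_0+\theta g_1\big]dt\,dx+\int_\Omega\gamma\,\Phi\Big(\theta,W,\int_0^Tq\,\nabla u\otimes\nabla u\,dt\Big)dx$$

*over measurable $\theta(x)\in[0,1]$ and $W(x)\in\mathcal W_{\theta(x)}$. Here $u$ solves (8) with $A=\bar aI-\gamma W$.*

PROOF. Where $\theta\in\{0,1\}$ the material is pure and $\gamma=0$. Elsewhere put $X=W-\tilde aW^2$ and $M=\int_0^Tq\,\nabla u\otimes\nabla u\,dt$. By (15) and (16),

$$\partial_\alpha A+\partial_\beta A=I+\gamma\Big(W^2+\frac1\beta X+\frac\delta\beta V_0\Big).$$

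The preceding proof shows that $W\in\mathcal W_\theta$. The state does not depend on $V_0$, so we only have to minimize $\operatorname{tr}(MV_0)$ at each point. If $\det W=0$, then $X=V_0=0$.

Otherwise write $\alpha V_0=X^{1/2}NX^{1/2}$ and note that $w_0=(\beta^2-D)/(\beta^2-\alpha^2)$. Conditions (16) become

$$0\le N\le I,\qquad\det N\ge\alpha^2w_0^2/D,\qquad\det(I-N)\ge\beta^2w_1^2/D.$$

Multiplying $N$ by a number in $[0,1]$ preserves the last condition and does not increase the cost. So we may assume that $\det N=\alpha^2w_0^2/D$. By (18) the last condition then reads $\operatorname{tr}N\le w_0(1+\alpha^2/D)$.

Thus the eigenvalues of $N$ are $w_0s$ and $w_0\alpha^2/(Ds)$ with $\alpha^2/D\le s\le1$. Every such matrix is admissible, for every invertible $W\in\mathcal W_\theta$. Aligning its eigenvectors with those of $X^{1/2}MX^{1/2}$, we get

$$\min\operatorname{tr}(MV_0)=\frac{w_0}{\alpha}\min_{\alpha^2/D\le s\le1}\Big(s\mu_1+\frac{\alpha^2\mu_2}{Ds}\Big).$$

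This gives $\Phi$. Since $\mathcal K$ is compact, a minimizing $K(x)$ can be chosen measurably. Theorem 2.1 completes the proof. ■

## 5. Two examples

EXAMPLE 5.1. We solve Example 3.1 of Raitums (1994) directly, by the determinant identities used above. Here $\Omega=\{|x|<3\}\subset R^2$. The conductivity $a$ equals $2$ outside the unit disc $D_0$ and may take the values $1$ and $3$ in $D_0$. After subtraction of the target the problem is

$$J=\int_\Omega|\nabla v|^2dx\to\min,\qquad\operatorname{div}(a\nabla u)=0,\quad u=x+v,\quad v\in H^1_0(\Omega;R^2).$$

The usual convexification has price zero. We show that the true price is $9\pi/62$.

Identify $R^2$ with the complex plane and put $U=\partial u/\partial x$, $\tilde U=\partial u/\partial\bar x$. Let $\langle\cdot\rangle$ be the mean over $D_0$. Let $u_k$ and $j_k$ be the Fourier coefficients of $u$ and of the normal flux on $\partial D_0$. Then $j_0=0$, $u_1=\langle U\rangle$ and $j_1=\langle aU\rangle$. Since $v$ is harmonic in the outer annulus,

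$$j_1=2-\tfrac52(u_1-1),\qquad j_k=-2|k|c_ku_k\quad(k\ne0,1),\qquad c_k=\frac{9^{|k|}+1}{9^{|k|}-1}\le\frac54.$$

The energy and the determinant of the flux reduce to boundary terms:

$$\langle a(|U|^2+|\tilde U|^2)\rangle=\sum_k\operatorname{Re}(j_k\bar u_k),\qquad\langle a^2(|U|^2-|\tilde U|^2)\rangle=\sum_{k\ne0}\frac{|j_k|^2}{k}.$$

Add one third of the second identity to the first. On the left, $|\tilde U|^2$ has a nonnegative coefficient. On the right, the modes $k\ne1$ and the imaginary part of $u_1$ contribute nonpositive amounts, because $c_k<3/2$. Hence

$$\langle a(a+3)|U|^2\rangle\le\operatorname{Re}j_1\,(\operatorname{Re}j_1+3\operatorname{Re}u_1). \tag{23}$$

Let $c$ be the fraction of $D_0$ where $a=1$. Let $U_1,U_3$ be the means of $\operatorname{Re}U$ in the two materials, and put $\xi=cU_1$, $\eta=(1-c)U_3$. The relation for $j_1$ gives $7\xi+11\eta=9$.

If $0<c<1$, then (23) and Jensen's inequality give $(U_1-3U_3)(2U_1-3U_3)\le0$. So $U_1\ge\frac32U_3>0$, and the variance of $\operatorname{Re}U$ in $D_0$ is at least

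$$c(1-c)(U_1-U_3)^2\ge\xi\eta/6.$$

For $c\in\{0,1\}$ the bound $\xi\eta/6=0$ is trivial.

Since $v\in H^1_0$, we have $J=4\int_\Omega|U-1|^2$ and $\int_\Omega(U-1)=0$. The annulus has area $8\pi$. Therefore

$$J\ge4\pi\Big[\frac98(\xi+\eta-1)^2+\frac{\xi\eta}{6}\Big]=\frac{4\pi}{726}(31\xi^2-9\xi+27)\ge\frac{9\pi}{62}.$$

Equality holds for the following layout. The table gives its state and its adjoint state, which solves $\operatorname{div}(a\nabla p-2\nabla v)=0$. We write $r=|x|$.

| region | $a$ | $124\,v$ | $124\,p$ |
|---|---|---|---|
| $r^2<2/17$ | $1$ | $29x$ | $\frac{51}{2}x$ |
| $2/17<r^2<1$ | $3$ | $(-22+6r^{-2})x$ | $(-17+5r^{-2})x$ |
| $1<r<3$ | $2$ | $(2-18r^{-2})x$ | $\frac32(1-9r^{-2})x$ |

In the inner disc $\nabla p=\nabla u/6$, so $h(x,0)=-|\nabla u|^2/3<0$. Thus the example itself, with no perturbation of the data, has an optimal ordinary control which violates the integral maximum principle.

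EXAMPLE 5.2. Let $n\ge3$, let $\varepsilon=0$ and let $\alpha<\beta$ be constants. We construct a problem with $n$ loads in which $\sigma=0$ satisfies $h(x,Z)\ge\eta>0$ for all $x$ and all $Z\in\mathcal Z$, but is not a local minimum in $L_1$.

Take a ball $B\Subset\Omega$ and $\varphi\in C_c^\infty(\Omega)$ equal to one on $B$. Choose the loads so that the state of $\sigma=0$ is $u_0=\varphi x$. Put $\kappa(z)=\delta/(\alpha+\delta z)$ and $\kappa_0=\kappa(2/3)$, and let

$$J(\sigma)=\int_\Omega\Big[|\nabla u-\nabla u_0|^2+\sigma\big(2\kappa_0\operatorname{tr}(\nabla u-\nabla u_0)+\ell(x)\big)\Big]dx.$$

For $\sigma=0$ we have $J=0$ and $p=0$. If $z_i$ are the eigenvalues of $Z$, then (13) gives, in $B$,

$$h(x,Z)=\sum_iz_i\big(\kappa(z_i)-\kappa_0\big)^2-\kappa_0^2+\ell(x).$$

The sum could vanish only if every $z_i$ were $0$ or $2/3$, which contradicts $\sum z_i=1$. So it has a minimum $2\eta>0$ on $\mathcal Z$. Take $\ell=\kappa_0^2-\eta$ in $B$, and let $\ell$ be a large constant outside $B$. Then $h\ge\eta$ everywhere.

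Now consider perforated plates. In the variables $x_2,x_3$ take the composite of coated discs with core $\alpha$ and with coating $\beta$ in proportion $2/3$. Its conductivity is $\alpha+\frac23\delta-\frac19\delta\kappa_0$ in these two directions and $\alpha+\frac23\delta$ in the others. Laminate it with the material $\alpha$, with normal $e_1$, so that $\beta$ has a small total proportion $\theta$. The harmonic and arithmetic means give

$$A=\alpha I+\theta\delta(I-\kappa_0Z_0)+O(\theta^2),\qquad Z_0=\operatorname{diag}\big(\tfrac23,\tfrac16,\tfrac16,0,\dots,0\big).$$

This holds for all conductivities, with $\kappa_0$ regarded as a function of them. Hence

$$\partial_\alpha A+\partial_\beta A=I+\theta\kappa_0^2Z_0+O(\theta^2).$$

Place this composite in $B$ and the material $\alpha$ outside. The state changes by $O(\theta)$ in $H^1_0$. By Lemma 2.2, a generating sequence satisfies $\|\sigma_k\|_{L_1}\to\theta|B|$ and

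$$J(\sigma_k)\to\theta|B|\big(\kappa_0^2-2\kappa_0^2+\kappa_0^2-\eta\big)+O(\theta^2)=-\eta\theta|B|+O(\theta^2).$$

So a uniformly dilute perturbation lowers the cost at first order, although every ellipsoid passes the test strictly. The implication (i)$\Rightarrow$(ii) of Theorem 3.2 therefore has no analogue in any dimension $n\ge3$. Composites with a single pole, like these plates in the dilute limit, are known from bounds on complex permittivity, see Kern, Miller and Milton (2020) and Bogdan (2026).
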